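# Sample-Efficient Learning of a Lipschitz Neuron with Adversarial Label Noise: The Two-Moment Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study improper, distribution-free learning of a single neuron under the squared loss with bounded adversarial labels. To every Lipschitz activation $f$ we attach a number $\alpha^*(f)\in[1,\infty]$, defined by a one-dimensional moment problem. We give one polynomial-time algorithm, which is not told the activation, that achieves approximation ratio $\alpha^*(f)$ for all $f$ at once. It competes with neurons whose pre-activation has bounded second moment, and uses $O(n\log n)$ samples in dimension $n$ when the other parameters are fixed.

We prove that the ratio is optimal in two restricted models. Statistical Query algorithms with polynomially many queries of tolerance $n^{-3/2+\delta}$ cannot achieve a smaller ratio. Achieving one from $n^{2-\delta}$ samples would also solve a testing problem that is hard for low-degree polynomials. For the leaky ReLU with slope $\lambda$, the ratio is $(1+3\lambda)^2/(8\lambda(1+\lambda))$. Whether a larger polynomial number of samples allows a better ratio remains open.

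## 1 INTRODUCTION

### 1.1 Background

A neuron with activation $f:\mathbb R\to\mathbb R$ and weight vector $\mathbf w\in\mathbb R^n$ is the function $c_{f,\mathbf w}(\mathbf x)=f(\langle \mathbf w,\mathbf x\rangle)$. In the agnostic model, the learner sees samples from an arbitrary distribution $D$ on $\mathbb R^n\times[-B,B]$. It tries to minimize $\mathcal L(h)=\mathbf E_{(\mathbf x,y)\sim D}[(h(\mathbf x)-y)^2]$, and may output any efficiently computable $h$. Our benchmark is

$$\mathrm{OPT}_W(f)=\inf\{\mathcal L(c_{f,\mathbf w}) : \mathbf E[\langle\mathbf w,\mathbf x\rangle^2]\le W^2\}.$$

**Definition 1.1 ($\alpha$-approximate Learner).** An algorithm is an $\alpha$-approximate learner for $f$, with parameters $B,W,\epsilon$, if with probability at least $2/3$ its output satisfies $\mathcal L(h)\le\alpha\cdot\mathrm{OPT}_W(f)+\epsilon$.

Constant-factor learners for ReLUs are known under distributional assumptions (Diakonikolas et al., 2020; Guo and Vijayaraghavan, 2024). Without such assumptions, Diakonikolas, Kane, Manurangsi and Ren (2022) gave super-polynomial hardness for every constant factor when $f$ is *convergent*, meaning non-constant with a finite limit at $+\infty$ or $-\infty$. They closed by asking which other activations are hard, and for which $\alpha$.

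The most familiar activation outside their theorem is the leaky ReLU $u\mapsto\max\{u,\lambda u\}$. Frei et al. (2020) analyzed gradient descent for such strictly increasing activations. For slopes in $[\lambda,1]$, Gollakota et al. (2023) showed that the matching loss of Auer et al. (1995) achieves ratio $1/\lambda$. They also obtained ratio $O(1/\lambda)$ when the activation is unknown. These results do not identify the best constant, and they do not cover non-monotone activations. This leads to the following question:

*Given an activation, what is the best approximation ratio that a learner can achieve while being efficient in both time and samples?*

### 1.2 Our Results

Call a pair of square-integrable real random variables *matched* if they have the same mean and the same variance. Write $\mathrm{sd}$ for standard deviation.

**Definition 1.2 (Two-Moment Ratio).** For a Lipschitz function $f:\mathbb R\to\mathbb R$, let

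$$\alpha^*(f)=1+\sup_{(U,V)\text{ matched}}\left(\frac{\mathbf E f(U)-\mathbf E f(V)}{\mathrm{sd}\,f(U)+\mathrm{sd}\,f(V)}\right)^2 .$$

Here $0/0=0$, and a nonzero numerator over $0$ gives $\alpha^*(f)=\infty$.

The ratio is unchanged by invertible affine changes of the input or output of $f$. We may therefore take the Lipschitz constant to be $1$.

**One Algorithm for All Activations.** Our first result attains this ratio without knowing $f$.

**Theorem 1.3 (Algorithm, Informal version).** *For any distribution on $\mathbb R^n\times[-B,B]$, there is a polynomial-time algorithm, independent of the distribution, that uses $n\log n\cdot\mathrm{poly}(B,W,1/\epsilon)$ samples. With high probability, its output $h$ satisfies*

$$\mathcal L(h)\le\alpha^*(f)\,(\mathrm{OPT}_W(f)+\epsilon)\qquad\text{for every 1-Lipschitz } f.$$

**Matching Lower Bounds.** Our second result applies even to learners that know $f$. A distribution is *isotropic* if $\mathbf E[\mathbf x\mathbf x^\top]=I$.

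**Theorem 1.4 (Lower Bounds, Informal version).** *Let $f$ be Lipschitz and $1\le\alpha<\alpha^*(f)$. There are constants $B,W,\epsilon$ for which the following hold, already on isotropic distributions with two label values.*

- *For fixed $\delta\in(0,1/2)$, an $\alpha$-approximate Statistical Query (SQ) learner with tolerance $n^{-3/2+\delta}$ needs $2^{\Omega(n^{2\delta/5})}$ queries.*
- *An $\alpha$-approximate learner with $N$ samples solves a testing problem on which degree-$k$ polynomials have vanishing advantage whenever $Nk=o(n^2)$.*

Theorems 3.1 and 4.1 are the formal statements. Theorem 3.1 includes an SQ version of the algorithm, so in that model the threshold is unconditional.

**Corollary 1.5.** *Fix a Lipschitz $f$, a number $\alpha\in[1,\infty)$, and an exponent $c\in(1,3/2)$. The following are equivalent.*

1. *$\alpha\ge\alpha^*(f)$.*
2. *For all constants $B,W,\epsilon$ and all large $n$, there is an $\alpha$-approximate SQ learner for $f$ on isotropic distributions that makes $\mathrm{poly}(n)$ queries of tolerance $n^{-c}$.*

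**Evaluating the Ratio.** The next proposition is proved in the supplementary material.

**Proposition 1.6.** *Let $f$ be Lipschitz and $\lambda\in(0,1]$.*

1. *If $f(u)=\max\{u,\lambda u\}$, then $\alpha^*(f)=\dfrac{(1+3\lambda)^2}{8\lambda(1+\lambda)}$.*
2. *If all slopes of $f$ lie in $[\lambda,1]$, then $\alpha^*(f)\le(1+\lambda)^2/(4\lambda)$.*
3. *If the slopes lie in $[-1,-\lambda]$ on $(-\infty,0]$ and in $[\lambda,1]$ on $[0,\infty)$, then $\alpha^*(f)\le1+\lambda^{-2}$. For $f(u)=|u|$, we have $\alpha^*(f)=2$.*
4. *If $f$ is convergent, or is non-constant and takes some value at three distinct points, then $\alpha^*(f)=\infty$.*
5. *A non-constant piecewise linear $f$ with finitely many pieces has $\alpha^*(f)<\infty$ if and only if it takes each value at most twice.*

For the leaky ReLU with $\lambda=0.01$, the ratio is about $13.13$, compared with $1/\lambda=100$. The constraint on $\mathbf w$ is also unnecessary for leaky ReLUs, since any $\mathbf w$ that does at least as well as $\mathbf 0$ has $\mathbf E[\langle\mathbf w,\mathbf x\rangle^2]\le(2B/\lambda)^2$. Thus the algorithm competes with all weight vectors under every distribution with bounded labels.

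**Scope.** Our lower bounds concern restricted models and fixed polynomial resources. They do not rule out a better ratio from, say, $n^{10}$ samples. For convergent activations, the super-polynomial bounds of Diakonikolas et al. (2022) are stronger than ours. The contribution here is an exact constant for every Lipschitz activation in the sample-efficient regime.

**Related Techniques.** The algorithm follows the approach of multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022), applied to unknown activations by Gollakota et al. (2023) and Hu et al. (2025). Its minimax step comes from approachability and online multicalibration (Blackwell, 1956; Gupta et al., 2022). Its potential is that of matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). What we add is a pairing of labels under which the first two moments of every linear form are balanced.

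The lower bounds use the hidden-direction construction of Diakonikolas et al. (2017), in the labeled form of Diakonikolas et al. (2019), and a moment estimate in the style of Diakonikolas et al. (2023). The fact that estimation can require smaller SQ tolerance than testing was observed for tensor PCA by Dudeja and Hsu (2021). The low-degree calculation is of a standard kind (Kunisky et al., 2019; Mao and Wein, 2021).

## 2 PRELIMINARY

**Notation.** For a real random variable $X$, let $\|X\|_r=(\mathbf E|X|^r)^{1/r}$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\|\cdot\|_{\rm op}$ is the operator norm, $\preceq$ is the semidefinite order, and $\dagger$ is the pseudoinverse. We write $u_\pm=\max\{\pm u,0\}$ and assume $n\ge2$. Running time is counted in real arithmetic operations.

**The Two-Label Inequality.** Both main theorems use $\alpha^*$ through the following description.

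**Lemma 2.1.** *Let $\alpha\in[1,\infty)$. Then $\alpha\ge\alpha^*(f)$ if and only if every matched pair $(U,V)$ and all $a,b\in\mathbb R$ satisfy*

$$|a-b|\le\sqrt\alpha\,\big(\|f(U)-a\|_2+\|f(V)-b\|_2\big).\tag{1}$$

*Proof.* Fix the pair, and put

$$\Delta=|\mathbf Ef(U)-\mathbf Ef(V)|,\quad s=\mathrm{sd}\,f(U)+\mathrm{sd}\,f(V),\quad r=|a-\mathbf Ef(U)|+|b-\mathbf Ef(V)|.$$

Then $|a-b|\le\Delta+r$. By the triangle inequality in $\mathbb R^2$, the sum of norms in (1) is at least $\sqrt{s^2+r^2}$.

For any prescribed $r$, both bounds can be attained together. To do so, start $a$ and $b$ at the two means and move them apart by amounts proportional to the two standard deviations. If $s=0$, any split works. Finally, $\sup_{r>0}(\Delta+r)^2/(s^2+r^2)=1+\Delta^2/s^2$. □

**Statistical Queries.** An SQ algorithm with tolerance $\tau$ (Kearns, 1998) receives no samples. It submits functions $q(\mathbf x,y)\in[-1,1]$, and an adversary answers each with a number within $\tau$ of $\mathbf E_D[q]$.

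**Fact 2.2** (Feldman et al., 2017). *The mean of a function of $(\mathbf x,y)$ taking values in the Euclidean unit ball of $\mathbb R^m$ can be efficiently estimated to Euclidean error $\zeta$, using $O(m)$ queries of tolerance $\Omega(\zeta)$.*

**Gaussian Space and the Sphere.** Let $H_k$ be the orthonormal Hermite polynomials and let $\mathbf g\sim N(0,I_d)$. For unit vectors $\mathbf v,\mathbf v'$,

$$\mathbf E[H_k(\langle\mathbf v,\mathbf g\rangle)H_l(\langle\mathbf v',\mathbf g\rangle)]=\mathbf 1[k=l]\,\langle\mathbf v,\mathbf v'\rangle^k.$$

Every square-integrable $q$ has Hermite tensors $T_k$ satisfying $\mathbf E[q(\mathbf g)H_k(\langle\mathbf v,\mathbf g\rangle)]=\langle T_k,\mathbf v^{\otimes k}\rangle$ and $\sum_k\|T_k\|^2=\mathbf E[q(\mathbf g)^2]$.

If $\mathbf v,\mathbf v'$ are independent uniform unit vectors and $\rho=\langle\mathbf v,\mathbf v'\rangle$, then

$$\|\mathbf E\,\mathbf v^{\otimes k}\|^2=\mathbf E\rho^k,\qquad \mathbf E\rho^{2j}\le(2j/d)^j.\tag{2}$$

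**Fact 2.3** (Beckner, 1992). *A polynomial $p$ of degree at most $k$ on the unit sphere satisfies $\|p\|_r\le(r-1)^{k/2}\|p\|_2$ for all $r\ge2$, under the uniform measure.*

## 3 THE ALGORITHM

### 3.1 Formal Theorem and Proof Overview

**Theorem 3.1.** *Let $B,W\ge1$ and $\epsilon,\delta\in(0,1/2)$. There is an algorithm that draws $n\log n\cdot\mathrm{poly}(B,W,1/\epsilon)\log(1/\delta)$ samples from any distribution on $\mathbb R^n\times[-B,B]$ and runs in time polynomial in this number. With probability at least $1-\delta$, it outputs an efficiently computable $h$ such that*

$$\mathcal L(h)\le\alpha^*(f)\,(\mathrm{OPT}_W(f)+\epsilon)\qquad\text{for all 1-Lipschitz }f.$$

*On isotropic distributions, an SQ algorithm achieves the same guarantee with polynomially many queries of tolerance $1/(n\cdot\mathrm{poly}(B,W,1/\epsilon))$.*

**Proof Overview.** The proof has four steps.

- **Pairing the Labels.** Each example is fractionally assigned to groups. A group contains two label values and one prediction between them.
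- **Balancing the Moments.** A matrix potential makes the two sides of each group agree approximately in mass and in the first two moments of every linear form.
- **From Moments to Loss.** Inequality (1) bounds our loss on each group by $\alpha^*(f)$ times the loss of the neuron. This is the only step in which $f$ appears.
- **From Balancing to Learning a Neuron.** A change of coordinates removes all assumptions on the distribution of $\mathbf x$.

We assume $B=1$. The general case follows by replacing $y$, $f(u)$, $\mathbf w$ and $\epsilon$ by $y/B$, $f(Bu)/B$, $\mathbf w/B$ and $\epsilon/B^2$. Set $\eta=1/\lceil48/\epsilon\rceil$ and $Y=\{-1,-1+\eta,\dots,1\}$.

### 3.2 Step I: Pairing the Labels

Call $(t,a,b)\in Y^3$ *admissible* if $t$ lies strictly between $a$ and $b$, in either order.

**Definition 3.2 (Plan).** A plan $P$ consists of a probability vector $(p_t)_{t\in Y}$ and numbers $k_{t,a,b}\ge0$, which vanish on non-admissible triples, such that

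$$\sum_b k_{t,a,b}|b-t|\le p_t\qquad\text{for all }t,a\in Y.$$

Its prediction is $\mathrm{pred}(P)=\sum_tp_t\,t$. Its leftover loss on label $y$ is

$$e(P,y)=\sum_t\Big(p_t-\sum_bk_{t,y,b}|b-t|\Big)(y-t)^2.$$

Informally, an example with label $y$ sends weight $k_{t,y,b}|b-t|$ to the group with prediction $t$ and labels $\{y,b\}$. By convexity and the constraint on plans,

$$(\mathrm{pred}(P)-y)^2\le e(P,y)+\sum_{t,b}k_{t,y,b}|b-t|(y-t)^2,\qquad \sum_{t,b}k_{t,y,b}|b-t|\le1.\tag{3}$$

We use one test for the leftover loss and one for each admissible triple:

$$s_0(P,y)=e(P,y)-2\eta,\qquad s_{t,a,b}(P,y)=\mathbf 1[y=a]\,k_{t,a,b}-\mathbf 1[y=b]\,k_{t,b,a}.$$

Index the tests by $j\in\mathcal J$. Each is affine in $P$ and bounded in absolute value by $1/\eta$. Note that $s_{t,b,a}=-s_{t,a,b}$.

**Lemma 3.3.** *For any weights $\omega_j\ge0$, some plan $P$ satisfies $\sum_j\omega_js_j(P,y)\le0$ for every $y\in Y$.*

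*Proof.* The plans form a compact convex polytope. By the minimax theorem, it suffices to find, for each distribution $\pi$ on $Y$, a plan with $\mathbf E_{y\sim\pi}s_j(P,y)\le0$ for all $j$. We use the classical decomposition of a distribution into two-point distributions with a common mean.

Choose $t\in Y$ within $\eta$ of the mean of $\pi$, and set $p_t=1$. Let $Z_\pm=\sum_a\pi_a(a-t)_\pm$ and $Z=\max\{Z_+,Z_-\}$. Then $|Z_+-Z_-|\le\eta$. If $Z=0$, take $k=0$.

Otherwise, set $k_{t,a,b}=\pi_b/Z$ on the admissible triples with this $t$, and set all other entries to zero. This is a plan, since $\sum_bk_{t,a,b}|b-t|$ equals $Z_+/Z$ for $a<t$ and $Z_-/Z$ for $a>t$. We have

$$\mathbf E s_{t,a,b}=\pi_a\pi_b/Z-\pi_b\pi_a/Z=0.$$

Since $(a-t)^2\le2|a-t|$, we also have

$$\mathbf E\,e(P,y)\le2Z_-(1-Z_+/Z)+2Z_+(1-Z_-/Z)=2|Z_+-Z_-|\le2\eta.\qquad\square$$

### 3.3 Step II: Balancing the Moments

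Fix $\gamma\in(0,1)$ and $R\ge1$, and let

$$\theta=\frac{\gamma\eta^2}{8R},\qquad T=\left\lceil\frac{\ln(|\mathcal J|(n+1))}{\theta\gamma}\right\rceil.$$

The following procedure works with vectors $\mathbf z\in\mathbb R^{n+1}$ satisfying $\|\mathbf z\|^2\le R$. In round $i=1,\dots,T$:

1. Set $X_{i,j}=\exp\big(\theta\sum_{l<i}\widehat G_{l,j}\big)$ and $\Phi_i=\sum_j\operatorname{tr}X_{i,j}$.
2. Let $P_i(\mathbf z)$ be a plan, selected by a fixed deterministic rule, such that
$$\sum_j(\mathbf z^\top X_{i,j}\mathbf z)\,s_j(P_i(\mathbf z),y)\le\gamma\Phi_i\qquad\text{for all }y\in Y.\tag{4}$$
3. Receive a distribution $D_i$ on pairs $(\mathbf z,y)$ with $y\in Y$. For each $j$, obtain a symmetric matrix $\widehat G_{i,j}$ within operator norm $\gamma$ of
$$G_{i,j}=\mathbf E_{D_i}\big[(s_j(P_i(\mathbf z),y)-\gamma)\,\mathbf z\mathbf z^\top\big].$$

By Lemma 3.3, $P_i(\mathbf z)$ can be found by linear programming. The slack in (4) means that inverse-polynomial accuracy suffices, both for this program and for the matrices $X_{i,j}/\Phi_i$. In the sample version, $D_i$ will be a point mass. In the SQ version, it will be the whole data distribution.

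**Lemma 3.4.** *For any sequence $D_1,\dots,D_T$ and every $j\in\mathcal J$,*

$$\frac1T\sum_i\mathbf E_{D_i}\big[s_j(P_i(\mathbf z),y)\,\mathbf z\mathbf z^\top\big]\preceq\frac\gamma T\sum_i\mathbf E_{D_i}[\mathbf z\mathbf z^\top]+5\gamma I.$$

*Proof.* Let $\Sigma_i=\mathbf E_{D_i}[\mathbf z\mathbf z^\top]$. Every random symmetric matrix $M$ satisfies $(\mathbf EM)^2\preceq\mathbf E[M^2]$. Hence $G_{i,j}^2\preceq(4R/\eta^2)\Sigma_i$, and

$$\theta\widehat G_{i,j}^2\preceq2\theta G_{i,j}^2+2\theta\gamma^2I\preceq\gamma\Sigma_i+\gamma I.$$

Also $\theta\|\widehat G_{i,j}\|_{\rm op}\le\theta(2R/\eta+\gamma)\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain

$$\exp(\theta\widehat G_{i,j})\preceq(1+2\theta\gamma)I+\theta\,\mathbf E_{D_i}[s_j\,\mathbf z\mathbf z^\top].$$

Here the term $\gamma\Sigma_i$ has cancelled against the $-\gamma$ in the definition of $G_{i,j}$.

The Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$, together with (4), now gives $\Phi_{i+1}\le(1+3\theta\gamma)\Phi_i$. Since $\Phi_1=|\mathcal J|(n+1)$, the largest eigenvalue of $\sum_i\widehat G_{i,j}$ is at most

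$$\theta^{-1}\ln\Phi_{T+1}\le\theta^{-1}\ln\Phi_1+3\gamma T\le4\gamma T.$$

Therefore $\sum_iG_{i,j}\preceq5\gamma T\,I$, which is the claim. □

### 3.4 Step III: From Moments to Loss

Set

$$K=\frac{1+W^2}{\eta},\qquad K_1=\frac K\eta,\qquad\beta=\frac{\eta}{4K_1|Y|^3},\qquad\xi=\frac{\beta^5}{8K_1^2}.$$

**Lemma 3.5.** *Let $\nu$ be a measure of total mass at most $1$ on triples $(P,y,u)$, where $P$ is a plan, $y\in Y$ and $u\in\mathbb R$. Suppose that*

$$\int(1+u^2)\,d\nu\le K,\qquad\int s_0\,d\nu\le\eta,\qquad\Big|\int s_{t,a,b}\,u^r\,d\nu\Big|\le\xi$$

*for all admissible triples and $r=0,1,2$. Then every 1-Lipschitz $f$ with $\alpha=\alpha^*(f)<\infty$ satisfies*

$$\int(\mathrm{pred}(P)-y)^2\,d\nu\le\alpha\Big(\int(f(u)-y)^2\,d\nu+4\eta\Big).$$

*Proof.* Fix $a<t<b$ in $Y$, and put $g=b-t$ and $g'=t-a$. Let $\mu_a$ be the marginal on $u$ of the measure $\mathbf 1[y=a]k_{t,a,b}\,d\nu$. Let $\mu_b$ be the marginal of $\mathbf 1[y=b]k_{t,b,a}\,d\nu$. Denote their masses by $m_a$ and $m_b$.

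The moments of $\mu_a$ and $\mu_b$ of orders $0,1,2$ differ by at most $\xi$. Each measure integrates $1+u^2$ to at most $K_1$. Define the two losses on this group by

$$\ell_{t,a,b}=m_a\,g\,g'^2+m_b\,g'g^2,\qquad C_{t,a,b}=g\int(f-a)^2\,d\mu_a+g'\int(f-b)^2\,d\mu_b.$$

By (3), with sums taken over $a<t<b$,

$$\int(\mathrm{pred}(P)-y)^2\,d\nu\le3\eta+\sum\ell_{t,a,b},\qquad\sum C_{t,a,b}\le\int(f(u)-y)^2\,d\nu.$$

There are at most $|Y|^3$ groups, so it suffices to prove

$$\ell_{t,a,b}\le\alpha\,(C_{t,a,b}+4\beta K_1).\tag{5}$$

Let $m=\min\{m_a,m_b\}$. Since $g+g'\le2$, we have $gg'(g+g')\le2$, and so

$$\ell_{t,a,b}\le m\,gg'(g+g')+2\xi.\tag{6}$$

This proves (5) when $m\le\beta$.

Suppose that $m>\beta$. Let $U\sim\mu_a/m_a$ and $V\sim\mu_b/m_b$. Their first and second moments differ by at most $\zeta=2K_1\xi/\beta^2\le1$. Their means have absolute value at most $K_1/\beta$. Their variances therefore differ by at most $3\zeta K_1/\beta$.

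Shift and rescale $V$ to a variable $V'$ matched with $U$. If $V$ is constant, use a two-point variable for $V'$. In both cases,

$$\|V-V'\|_2^2=(\mathbf EU-\mathbf EV)^2+(\mathrm{sd}\,U-\mathrm{sd}\,V)^2\le\zeta^2+3\zeta K_1/\beta\le\beta^2.$$

Let $A_a=\|f(U)-a\|_2$ and $A_b=\|f(V)-b\|_2$. Applying (1) to $(U,V')$ and using the Lipschitz property gives $g+g'\le\sqrt\alpha(A_a+A_b+\beta)$. Because $g+g'\le2$, this implies

$$(g+g')^2\le\alpha(A_a+A_b)^2+4\sqrt\alpha\,\beta.$$

By Cauchy–Schwarz, $(A_a+A_b)^2\le(gA_a^2+g'A_b^2)(g+g')/(gg')$. Multiplying the last display by $gg'/(g+g')\le1/2$ yields

$$gg'(g+g')\le\alpha(gA_a^2+g'A_b^2)+2\alpha\beta.$$

Substitute this in (6). Since $m(gA_a^2+g'A_b^2)\le C_{t,a,b}$ and $m\le K_1$, we obtain (5). □

### 3.5 Step IV: From Balancing to Learning a Neuron

*Proof of Theorem 3.1.* Take $\gamma=\xi/(11K)$, $N_0=\lceil n/\eta\rceil$ and $R=N_0+1$. Then $T=n\log n\cdot\mathrm{poly}(W,1/\epsilon)$.

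*Changing coordinates.* Draw $N_0$ examples, and let $S$ be their empirical second-moment matrix. Put $\widetilde{\mathbf x}=(S^\dagger)^{1/2}\mathbf x$. Call $\mathbf x$ *good* if it lies in the range of $S$ and $\|\widetilde{\mathbf x}\|^2\le N_0$.

If a fresh $\mathbf x$ is not good, its leverage score $\mathbf x^\top(N_0S+\mathbf x\mathbf x^\top)^\dagger\mathbf x$ exceeds $1/2$. The leverage scores of the $N_0+1$ examples are exchangeable and sum to at most $n$. Hence $\mathbf x$ fails to be good with probability at most $2\eta$, over both $S$ and $\mathbf x$.

*One run.* Let $\mathbf z(\mathbf x)=(1,\widetilde{\mathbf x})$ for good $\mathbf x$, and let $\mathbf z(\mathbf x)=\mathbf 0$ otherwise. Write $\bar y$ for a nearest point of $Y$ to $y$. Run the procedure of Step II, where $D_i$ is the point mass at $(\mathbf z(\mathbf x_i),\bar y_i)$ for a fresh sample $(\mathbf x_i,y_i)$.

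Define $h_i(\mathbf x)=\mathrm{pred}(P_i(\mathbf z(\mathbf x)))$ for good $\mathbf x$, and $h_i(\mathbf x)=0$ otherwise. Output $h=\frac1T\sum_ih_i$.

*Expected loss.* Fix a 1-Lipschitz $f$ with $\alpha=\alpha^*(f)<\infty$, and fix $\mathbf w$ with $\mathbf E[\langle\mathbf w,\mathbf x\rangle^2]\le W^2$. Let $L=\mathcal L(c_{f,\mathbf w})$. We claim that

$$\mathbf E\,\mathcal L(h)\le\alpha(L+24\eta).\tag{7}$$

Since $\mathcal L(h)\le4$ always, we may assume $L\le4$.

Let $\widetilde{\mathbf w}=S^{1/2}\mathbf w$. Then $\mathbf E\|\widetilde{\mathbf w}\|^2\le W^2$, and $\langle\widetilde{\mathbf w},\widetilde{\mathbf x}\rangle=\langle\mathbf w,\mathbf x\rangle$ for good $\mathbf x$. Let $\nu$ place mass $1/T$ on $(P_i(\mathbf z(\mathbf x_i)),\bar y_i,\langle\mathbf w,\mathbf x_i\rangle)$ for each good $\mathbf x_i$. By Markov's inequality, with probability at least $1-2\eta$,

$$1+\|\widetilde{\mathbf w}\|^2\le K\qquad\text{and}\qquad\int(1+u^2)\,d\nu\le K.\tag{8}$$

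Assume (8). Evaluating Lemma 3.4 at the vectors $(1,\mathbf 0)$, $(0,\widetilde{\mathbf w})$ and $(1,\widetilde{\mathbf w})$ gives

$$\int s_j\,\phi(u)\,d\nu\le7\gamma K\qquad\text{for }\phi(u)\in\{1,\ u^2,\ (1+u)^2\}.$$

The tests $s_{t,a,b}$ occur with both signs, so for them these bounds hold in absolute value. Since $2u=(1+u)^2-1-u^2$ and $11\gamma K=\xi\le\eta$, all hypotheses of Lemma 3.5 hold.

It remains to add the error terms. Examples that are not good contribute at most $2\eta$ in expectation. Failure of (8) contributes at most $8\eta$. Rounding the labels changes our loss by at most $4\eta$. For the neuron, rounding gives $(f(u)-\bar y)^2\le(1+\eta)(f(u)-y)^2+2\eta$.

Each $h_i$ is independent of $(\mathbf x_i,y_i)$. By convexity and Lemma 3.5,

$$\mathbf E\,\mathcal L(h)\le\mathbf E\,\frac1T\sum_i(h_i(\mathbf x_i)-y_i)^2\le14\eta+\alpha\big((1+\eta)L+6\eta\big).$$

This proves (7).

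*Confidence.* Since $0\le\mathcal L(h)\le4$, Markov's inequality gives $\mathcal L(h)\le\mathbf E\,\mathcal L(h)+\epsilon/4$ with probability at least $\epsilon/17$. Make $O(\epsilon^{-1}\log(1/\delta))$ independent runs. Estimate their losses to within $\epsilon/8$ on fresh samples, and keep the best.

With probability at least $1-\delta$, the selected loss is at most $\mathbf E\,\mathcal L(h)+\epsilon/2$. This event does not depend on $f$ or $\mathbf w$. As $24\eta\le\epsilon/2$, inequality (7) gives the guarantee for all of them simultaneously.

*The SQ version.* For isotropic $D$, take $S=I$. Markov's inequality shows that $\mathbf x$ is good with probability at least $1-\eta$. Let every $D_i$ be the law of $(\mathbf z(\mathbf x),\bar y)$ under $D$.

The matrices averaged in $G_{i,j}$ have Frobenius norm at most $2R/\eta$. Fact 2.2 therefore supplies $\widehat G_{i,j}$ using tolerance $\Omega(\gamma\eta/R)$. Define $\nu$ by averaging over a uniform round and $(\mathbf x,y)\sim D$, restricted to good $\mathbf x$. Now (8) always holds, and the calculation above bounds $\mathcal L(h)$ directly. □

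## 4 SQ AND LOW-DEGREE HARDNESS

### 4.1 Formal Theorem and Proof Overview

A *degree-$k$ test* on $N$ samples is a polynomial of total degree at most $k$ in the coordinates of $\mathbf x_1,\dots,\mathbf x_N$. Its coefficients may depend arbitrarily on the labels. Failure of such tests is commonly used as evidence of computational hardness, but it is not a lower bound against all algorithms.

**Theorem 4.1.** *Let $f$ be Lipschitz and $1\le\alpha<\alpha^*(f)$. There are constants $B,W,\epsilon>0$ and, for each $n$, isotropic distributions $D_0$ and $\{D_{\mathbf v}\}$ on $\mathbb R^n\times[-B,B]$, indexed by unit vectors $\mathbf v\in\mathbb R^{n-1}$. They share a two-point label distribution and satisfy the following.*

1. *(YES Case) Under every $D_{\mathbf v}$, we have $\alpha\cdot\mathrm{OPT}_W(f)+2\epsilon\le\mathrm{Var}(y)$.*
2. *(NO Case) Under $D_0$, the label is independent of $\mathbf x$.*
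3. *Fix $\delta\in(0,1/2)$. An SQ algorithm with tolerance $n^{-3/2+\delta}$ that is an $\alpha$-approximate learner on every $D_{\mathbf v}$ makes $2^{\Omega(n^{2\delta/5})}$ queries.*
4. *Let $\mathbb P=\mathbf E_{\mathbf v}D_{\mathbf v}^{\otimes N}$ for uniform $\mathbf v$, and let $\mathbb Q=D_0^{\otimes N}$. If $Nk=o(n^2)$, every degree-$k$ test $p$ satisfies $|\mathbf E_{\mathbb P}p-\mathbf E_{\mathbb Q}p|\le o(1)\cdot\mathrm{sd}_{\mathbb Q}(p)$.*

Under $D_0$, every hypothesis has loss at least $\mathrm{Var}(y)$. Under $D_{\mathbf v}$, a successful learner has loss at most $\mathrm{Var}(y)-\epsilon$. Clipping its output to the label range and evaluating it on $O(1)$ further samples distinguishes the two cases. Thus Theorem 4.1 implies Theorem 1.4. Part 3 and Theorem 3.1 together imply Corollary 1.5.

**Proof Overview.** The proof again has four steps.

- **Matching a Third Moment.** We start from a pair violating (1). A rare outlier corrects the third moments at negligible cost in squared loss.
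- **Hiding the Direction.** We place the two variables along an unknown direction, one for each label.
- **Bounding Queries.** The value of any query barely depends on that direction.
- **Bounding Polynomials.** The low-degree part of the likelihood ratio is close to $1$.

### 4.2 Step I: Matching a Third Moment

**Lemma 4.2.** *Let $X$ have mean $0$ and variance $1$, and let $\zeta>0$. There is a variable $X'$, coupled with $X$, such that $\|X-X'\|_2\le\zeta$. Its density relative to $N(0,1)$ has the form $1+\sum_{k\ge4}c_kH_k$ with $\sum_kc_k^2<\infty$.*

*Proof.* By truncating and standardizing, we may assume that $X$ is bounded. Fix a small $s>0$.

Two-point variables with mean $0$ and variance $1$ attain every real third moment. Choose such a variable $J$, independent of $X$, with $s^3\mathbf EJ^3=-(1-s^2)^{3/2}\mathbf EX^3$. Then $X_1=\sqrt{1-s^2}\,X+sJ$ is bounded, and its first three moments are $0,1,0$.

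Let $X'=\sqrt{1-s^2}\,X_1+sG$ for an independent standard Gaussian $G$. This preserves the three moments, so the Hermite coefficients of orders $1,2,3$ vanish. The law of $X'$ is a mixture of Gaussians with variance $s^2<1$ and bounded means, so its relative density is square-integrable. Finally, $\|X-X'\|_2=O(s)$. □

### 4.3 Step II: Hiding the Direction

By Lemma 2.1, there are labels $a\ne b$, a matched pair $(U_a,U_b)$, and positive numbers $A_a,A_b$ such that

$$\|f(U_y)-y\|_2<A_y\quad\text{for }y\in\{a,b\},\qquad(a-b)^2>\alpha(A_a+A_b)^2.$$

Let $m$ and $\sigma$ be the common mean and standard deviation. We have $\sigma>0$, since otherwise $|a-b|<A_a+A_b$.

Apply Lemma 4.2 to $(U_y-m)/\sigma$. Since $f$ is Lipschitz, we obtain variables $X_y$ with $\|f(m+\sigma X_y)-y\|_2\le A_y$. Write their relative densities as $1+\psi_y$, where $\psi_y=\sum_{k\ge4}c_{y,k}H_k$. Let $\chi=\max_y\sum_kc_{y,k}^2$.

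Put $d=n-1$ and $\mathbf x=(1,\mathbf g)$ with $\mathbf g\in\mathbb R^d$. In every distribution, let

$$\Pr[y=a]=\frac{A_b}{A_a+A_b},\qquad\Pr[y=b]=\frac{A_a}{A_a+A_b}.$$

Under $D_0$, the vector $\mathbf g$ is standard Gaussian and independent of $y$. Define $D_{\mathbf v}$ to have density $1+\psi_y(\langle\mathbf v,\mathbf g\rangle)$ relative to $D_0$. All these distributions are isotropic.

Under $D_{\mathbf v}$, the neuron with weights $(m,\sigma\mathbf v)$ has loss at most

$$\Pr[y=a]A_a^2+\Pr[y=b]A_b^2=A_aA_b.$$

On the other hand,

$$\mathrm{Var}(y)=A_aA_b\,\frac{(a-b)^2}{(A_a+A_b)^2}>\alpha A_aA_b.$$

Parts 1 and 2 of Theorem 4.1 follow with $B=\max\{1,|a|,|b|\}$, $W^2=1+m^2+\sigma^2$ and $\epsilon=(\mathrm{Var}(y)-\alpha A_aA_b)/2$.

### 4.4 Step III: Bounding Queries

Constants in the rest of this section may depend on $\chi$.

**Lemma 4.3.** *Let $q$ be a query, let $F(\mathbf v)=\mathbf E_{D_{\mathbf v}}q$, and let $\overline F$ be its average over uniform $\mathbf v$. Then $|\overline F-\mathbf E_{D_0}q|=O(1/d)$. Moreover, for every even $r\ge2$,*

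$$\|F-\overline F\|_r\le Cr^{5/2}d^{-3/2}.$$

*Proof.* Let $T_{y,k}$ be the Hermite tensors of $\mathbf g\mapsto q((1,\mathbf g),y)$. Then

$$F(\mathbf v)=\mathbf E_{D_0}q+\mathbf E_y\sum_{k\ge4}c_{y,k}\langle T_{y,k},\mathbf v^{\otimes k}\rangle,\qquad\sum_{k\ge4}|c_{y,k}|\,\|T_{y,k}\|\le\sqrt\chi.$$

The first claim follows because (2) gives $\|\mathbf E\mathbf v^{\otimes k}\|\le4/d$ for all $k\ge4$. For the second, it suffices to prove the bound for $p(\mathbf v)=\langle T,\mathbf v^{\otimes k}\rangle$ with $\|T\|=1$, uniformly in $k\ge4$.

If $k\ge6$, then by (2),

$$\mathbf E\,p^r=\langle T^{\otimes r},\mathbf E\mathbf v^{\otimes kr}\rangle\le(\mathbf E\rho^{6r})^{1/2}\le(6r/d)^{3r/2}.$$

Centering increases the $r$-norm by a factor of at most $2$.

Now let $k\in\{4,5\}$ and $p_0=p-\mathbf Ep$. Let $\Lambda$ be the largest eigenvalue of the kernel $\langle\mathbf v,\mathbf v'\rangle^k$ on mean-zero functions on the sphere. Then

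$$\|p_0\|_2^2=\langle T,\mathbf E[p_0(\mathbf v)\mathbf v^{\otimes k}]\rangle\le\big(\mathbf E[p_0(\mathbf v)p_0(\mathbf v')\rho^k]\big)^{1/2}\le\sqrt\Lambda\,\|p_0\|_2.$$

By the Funk–Hecke formula, the kernel acts as a scalar on the spherical harmonics of each degree. On degrees $1$ and $2$, the scalars are $\mathbf E\rho^{k+1}$ and $\mathbf E[\rho^k(d\rho^2-1)]/(d-1)$. Each is either zero by symmetry or at most $2\mathbf E\rho^6=O(d^{-3})$.

The kernel is positive semidefinite with trace $1$, and each higher degree has multiplicity $\Omega(d^3)$. Hence $\Lambda=O(d^{-3})$, and so $\|p_0\|_2=O(d^{-3/2})$. Fact 2.3 completes the proof. □

*Proof of Theorem 4.1, part 3.* Let $\tau=n^{-3/2+\delta}$. Choose an even $r=\Theta(n^{2\delta/5})$ such that $Cr^{5/2}d^{-3/2}\le\tau/e$. By Markov's inequality, every query satisfies $\Pr_{\mathbf v}[|F(\mathbf v)-\overline F|>\tau]\le e^{-r}$.

The oracle answers $\overline F$ whenever that answer is valid. Fix the algorithm's random bits, and consider the execution in which all answers are $\overline F$. Its at most $Q$ queries and its output $h$ do not depend on $\mathbf v$. Clip $h$ to the interval between $a$ and $b$, which cannot increase its loss. Append the query $(h(\mathbf x)-y)^2/(a-b)^2$.

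With probability at least $1-(Q+1)e^{-r}$ over $\mathbf v$, all these answers are valid. In that event, Lemma 4.3 shows that the loss of $h$ under $D_{\mathbf v}$ is within $o(1)$ of its loss under $D_0$. It is therefore at least $\mathrm{Var}(y)-o(1)$, and the learner fails by part 1.

Averaging over the random bits, success probability $2/3$ on every $D_{\mathbf v}$ requires $(Q+1)e^{-r}\ge2/3$. □

### 4.5 Step IV: Bounding Polynomials

*Proof of Theorem 4.1, part 4.* The likelihood ratio is

$$\frac{d\mathbb P}{d\mathbb Q}=\sum_{S\subseteq[N]}L_S,\qquad L_S=\mathbf E_{\mathbf v}\prod_{i\in S}\psi_{y_i}(\langle\mathbf v,\mathbf g_i\rangle).$$

Given the labels, $L_S$ has Hermite degree at least $4$ in each $\mathbf g_i$ with $i\in S$, and does not depend on the other samples. Hence the $L_S$ are orthogonal under $\mathbb Q$. Those with $|S|>k/4$ are also orthogonal to every degree-$k$ test.

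For $|S|=j$, the Hermite identity and (2) give

$$\mathbf E_{\mathbb Q}L_S^2=\mathbf E_\rho\Big[\Big(\mathbf E_y\sum_{l\ge4}c_{y,l}^2\,\rho^l\Big)^j\Big]\le\chi^j(4j/d)^{2j}.$$

By Cauchy–Schwarz,

$$|\mathbf E_{\mathbb P}p-\mathbf E_{\mathbb Q}p|^2\le\mathrm{Var}_{\mathbb Q}(p)\sum_{1\le j\le k/4}\binom Nj\chi^j\Big(\frac{4j}d\Big)^{2j}\le\mathrm{Var}_{\mathbb Q}(p)\sum_{j\ge1}\Big(\frac{4e\chi Nk}{d^2}\Big)^j.$$

The last sum is $o(1)$ when $Nk=o(n^2)$. □

## 5 Conclusions and Further Work

For Lipschitz activations, inequality (1) governs both sides of the problem. When it holds with constant $\alpha$, a single algorithm achieves ratio $\alpha$ from nearly linearly many samples. When it fails, a violating pair gives SQ and low-degree lower bounds.

The main open question is whether more samples help. Our lower bounds stop at the fourth moment. An outlier can move a third moment in either direction, but it cannot lower a fourth moment to the Gaussian value. Does $(1+3\lambda)^2/(8\lambda(1+\lambda))$ remain optimal for the leaky ReLU against all polynomial-time learners? It would also be useful to derive the present lower bounds by a reduction from a standard hardness assumption.

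# Supplementary Material

## A Proof of Proposition 1.6

For $\sigma,r>0$, let $V_{\sigma,r}$ be the mean-zero variable supported on $\{r,-\sigma^2/r\}$. Its standard deviation is $\sigma$, and its positive part is at most $r$.

**Part 1.** Let $(U,V)$ be matched, with standard deviation $\sigma$, and suppose that $\Delta=\mathbf Ef(U)-\mathbf Ef(V)>0$. Put $M_\pm=\mathbf EU_\pm$. Since $f(u)=\lambda u+(1-\lambda)u_+$ and the means agree,

$$\Delta=(1-\lambda)(M_+-\mathbf EV_+)=(1-\lambda)(M_--\mathbf EV_-)\le(1-\lambda)\sqrt{M_+M_-}.$$

In particular, $p=\Pr[U\ge0]$ and $q=1-p$ are positive. Replacing a variable by its conditional expectation given the event $\{U\ge0\}$ can only reduce its variance. Thus

$$\mathrm{sd}\,f(U)\ge\sqrt{pq}\Big(\frac{M_+}p+\frac{\lambda M_-}q\Big),\qquad\sigma\ge\sqrt{pq}\Big(\frac{M_+}p+\frac{M_-}q\Big).$$

All slopes of $f$ are at least $\lambda$, so $\mathrm{sd}\,f(V)\ge\lambda\sigma$. Therefore

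$$\mathrm{sd}\,f(U)+\mathrm{sd}\,f(V)\ge(1+\lambda)M_+\sqrt{q/p}+2\lambda M_-\sqrt{p/q}\ge\sqrt{8\lambda(1+\lambda)M_+M_-}.$$

It follows that

$$\alpha^*(f)\le1+\frac{(1-\lambda)^2}{8\lambda(1+\lambda)}=\frac{(1+3\lambda)^2}{8\lambda(1+\lambda)}.$$

For the converse, choose $p/q=(1+\lambda)/(2\lambda)$. Let $U$ equal $1/p$ with probability $p$ and $-1/q$ otherwise. Take $V=V_{\sigma,r}$ with $\sigma=1/\sqrt{pq}$. As $r\to0$, we have $\mathbf Ef(V)\to0$ and $\mathrm{sd}\,f(V)\to\lambda\sigma$. Every inequality above becomes an equality in the limit.

**Part 2.** We use the argument behind the Kantorovich inequality. Let $m$ be the common mean. Put $X=U-m$, $Z=f(U)-f(m)$, $\sigma=\mathrm{sd}\,X$ and $s=\mathrm{sd}\,Z$.

The slope condition gives $(Z-\lambda X)(X-Z)\ge0$. Since $\mathbf EX=0$, we have $\mathbf E[XZ]\le\sigma s$. Taking expectations,

$$(\mathbf EZ)^2+s^2\le(1+\lambda)\sigma s-\lambda\sigma^2\le\frac{(1+\lambda)^2}{4\lambda}s^2.$$

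Hence $|\mathbf Ef(U)-f(m)|\le\frac{1-\lambda}{2\sqrt\lambda}\,\mathrm{sd}\,f(U)$. The same holds for $V$, and adding the two inequalities proves the claim.

**Part 3.** Let $a=\mathbf Ef(U)>b=\mathbf Ef(V)$, and write $f^{-1}(a)=\{c-r,c+r\}$. Since $f$ is 1-Lipschitz, $f^{-1}(b)$ lies within distance $r-(a-b)$ of $c$.

For any level $t\ge f(0)$, each $u$ is within $|f(u)-t|/\lambda$ of $f^{-1}(t)$. Consequently,

$$r-\frac{\mathrm{sd}\,f(U)}\lambda\le\|U-c\|_2=\|V-c\|_2\le r-(a-b)+\frac{\mathrm{sd}\,f(V)}\lambda.$$

This gives $\alpha^*(f)\le1+\lambda^{-2}$.

For $f(u)=|u|$, take $U$ uniform on $\{-1,1\}$ and $V=V_{1,s}$ with $s\to0$. Then $f(U)=1$, $\mathbf Ef(V)\to0$ and $\mathrm{sd}\,f(V)\to1$. Hence $\alpha^*(f)=2$.

**Part 4.** Fix $\delta\in(0,1)$. We show that $\alpha^*(f)\ge1/\delta$.

First suppose that $f$ is non-constant and that $f^{-1}(t)$ has at least three points. Choose distinct $u_1,u_2,u_3$ in this set, with $u_1$ on its boundary. Pick $u'$ close to $u_1$ with $f(u')\ne t$. Let $U$ take the values $u',u_2,u_3$ with probabilities $1-\delta,\delta/2,\delta/2$.

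The Vandermonde matrix of $u_1,u_2,u_3$ is invertible, so unique weights on these points reproduce the moments of $U$ of orders $0,1,2$. By continuity, the weights are positive when $u'$ is close enough to $u_1$. They define a matched variable $V$ with $f(V)=t$. This pair gives $\alpha^*(f)\ge1+(1-\delta)/\delta=1/\delta$.

Now suppose that $f$ is convergent. After reflecting if necessary, let $f(u)\to t$ as $u\to-\infty$, and choose $c$ with $f(c)\ne t$. Let $U$ equal $c$ with probability $1-\delta$ and $-M$ otherwise. Set $V=\mathbf EU+V_{\mathrm{sd}\,U,\,1}$. As $M\to\infty$, the whole support of $V$ tends to $-\infty$. The value given by this pair tends to $1/\delta$.

**Part 5.** One direction is Part 4. Conversely, suppose that $f$ takes each value at most twice. Then it has no flat piece.

Assume that $f$ has at least three maximal intervals of monotonicity. Among the bounded ones, choose one whose image is shortest. The two unbounded intervals have unbounded images, so the images of both neighbors of the chosen interval contain its image. An interior value is then taken three times, a contradiction.

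Thus $f$ is monotone or has a single turning point. Its finitely many slopes are nonzero, so Part 2 or Part 3 applies after affine changes of the input and output. □
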